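# Near-Optimal Sequence Length for Each Edge of a Two-State Phylogeny, up to the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reliable phylogenetic method returns no false edges, and contracts the edges which the input sequences cannot resolve. Such a method must contract an edge e of the true tree T whenever the sequences cannot distinguish T from the tree T/e in which e is contracted. Known methods may contract far more. They need about w⁻² sites for an edge of weight w, and in addition they either pay a factor exponential in the depth of the tree or assume that no edge is short.

We show that in the Cavender–Farris–Neyman model, when all edge weights are at most the Kesten–Stigum value g\* = (ln 2)/4, this obstacle is essentially the only one. If m sites distinguish T from T/e, then a single reliable method reconstructs e from m·polylog(nm) sites, where n is the number of taxa. No assumption is made on the depth, the degrees or the shortest edge. The statement fails for every weight bound above g\*. For arbitrary trees it holds with an extra factor, polynomial in the inverse accuracy of linear ancestral estimates. The result concerns sequence length only: the method uses exhaustive search.

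## 1 Introduction.

Phylogenetic reconstruction seeks the edges of an evolutionary tree T from k aligned sites observed at its n leaves. An edge is identified with the split it induces on the taxa. We work throughout in the Cavender–Farris–Neyman (CFN) model, where an edge of weight w changes a binary state with probability p = (1 − e^{−2w})/2.

Erdős, Steel, Székely and Warnow [4] showed that the whole tree can be recovered from a number of sites governed by its depth and its shortest edge. Gronau, Moran and Snir [6] asked for as many correct edges as possible from sequences of any given length. Their adaptive fast converging algorithm returns no false edges, and finds all edges of weight greater than ε from e^{O(depth)} ε⁻² log n sites. Daskalakis, Mossel and Roch [3] obtained a similar guarantee, and extended it to forests.

A second line of work removes the dependence on depth by estimating ancestral sequences. If all weights lie in [f, g] with g < g\* = (ln 2)/4, then O(log n) sites suffice [12, 2, 11, 14]. For discretized weights this also holds for maximum likelihood [15]. The constants depend on f, so one very short edge voids these guarantees. Without weight bounds, the distribution at the leaves can be learned from poly(n) sites [8].

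None of these results determines how many sites a given edge needs. The weight alone does not decide this. An isolated short edge in a quartet needs order w⁻² sites [16]. Suppose, however, that many lineages leave each endpoint of the edge, as in a rapid radiation. Then the two ancestral states can be inferred almost exactly, single substitutions on the edge become visible, and one may hope that w⁻¹ sites suffice. The following definition covers both cases and everything between them.

**Definition 1.1.** The *information* of an internal edge e = (u,v) is

$$I(e)=\mathbb E\big[\Pr(\sigma_u\ne\sigma_v\mid \text{the states at the leaves})^2\big],$$

where σ denotes the states at one site. A method is *reliable* if, on every tree, it returns a false split with probability at most 1/4.

We always have p_e² ≤ I(e) ≤ p_e. The second parameter we need is the *linear accuracy* ι(T) (Definition 2.1). It is the squared correlation between an ancestral state and the best weighted average of the taxa in one direction from it, minimized over all vertices and directions. A single nearest taxon already gives ι(T) ≥ e^{−4·depth(T)}, with depth as defined in [6].

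**Theorem 1.2.** *There are an absolute constant C and a method, whose only input is the sequences, with the following property. For every CFN tree T on n ≥ 4 taxa and every k, with probability at least 1 − 1/n the output has no false split and contains every internal edge e such that*

$$k\,I(e)\ \ge\ \big(\ln(nk)/\iota(T)\big)^{C}.\tag{1}$$

**Theorem 1.3.**

1. *For every T and e, a test which distinguishes T from T/e with both error probabilities at most 1/4 needs k ≥ 1/(8I(e)). Hence so does every reliable method which returns e with probability at least 3/4.*
2. *If all weights are at most g\*, then ι(T) ≥ 1/(3 + 2 log₂ n). On these trees (1) matches the bound of part 1, for every edge, up to a factor polylog(nk).*
3. *For every g > g\* there are binary trees with weights in [g/2, g], and an edge e, such that O(1) sites distinguish T from T/e, but a reliable method needs n^{Ω(1)} sites to return e with probability 3/4.*

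Thus, up to the threshold g\*, finding an edge in a completely unknown tree is nearly as easy as testing for it when everything else is known. We prove no useful bound on running time, and the constant C is large. Above g\* we do not determine the optimal length for each edge.

The main difficulty is that I(e) may be dominated by rare sites, at which many deep subtrees give strong evidence together. Losing a constant fraction of the information in each subtree can then cost a power of 1/w. So the majority estimates of [12, 2, 11, 14] are not accurate enough, and we must learn nearly Bayes-optimal ancestral estimates on a tree we cannot fully resolve. Related robustness results are known for regular and random trees [13, 17], and for small substitution probabilities [1].

We use several ideas from earlier work. Weighted averages of leaves, and the comparison in Lemma 5.1(3), are due to Evans, Kenyon, Peres and Schulman [5]. Roch [14] used such averages to estimate deep distances. Measuring the loss of an estimate by an extra length of edge follows Yu and Polyanskiy [17]. The order we put on noisy observations is the χ² form of the "less noisy" order [10].

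Section 2 fixes notation, and Section 3 outlines the method. In Section 4 we learn the tree metric, and in Section 5 the ancestral estimates. Section 6 shows that few clades carry the information of an edge. Section 7 turns this information into a test and proves Theorem 1.2. Section 8 proves Theorem 1.3.

## 2 Definitions and Notations.

**Trees:** A phylogenetic tree has leaf set S, positive edge weights, and internal degrees at least three. The *length* of an edge is twice its weight, and d is the resulting distance. We view edges as intervals, so every point x of T has a state σ_x ∈ {±1}, and E[σ_xσ_y] = e^{−d(x,y)}. We write

$$(a|b)_x=\tfrac12\big(d(a,x)+d(b,x)-d(a,b)\big)$$

for the common length of the paths from x to a and to b. It satisfies (a|c)_x ≥ min{(a|b)_x, (b|c)_x}. Primes indicate quantities computed in another tree T′.

**Linear statistics:** A *linear statistic* is a nonzero sum f = Σ_{i∈S} a_iσ_i with all a_i ≥ 0. We put ⟨f,g⟩ = E[fg], ‖f‖² = ⟨f,f⟩, and

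$$f[x]=\mathbb E[f\sigma_x]=\sum_i a_ie^{-d(i,x)}.$$

**Definition 2.1.** For an internal vertex x and a neighbor y, let S(x,y) be the set of taxa reached from x through y. Let ι(x,y) be the maximum of f[x]²/‖f‖² over linear statistics supported on S(x,y). Then ι(T) = min ι(x,y).

**Observations:** An *observation* Y of a uniform state σ has conditional laws K(·|+) and K(·|−). All our observations are *symmetric*, meaning that an involution of the values exchanges the two laws. Any tuple of odd functions of the leaf states is symmetric. The *bias* of Y is μ_Y = E[σ|Y], and its *odds* are o = K(Y|−)/K(Y|+).

The odds of conditionally independent observations multiply. Viewing Y from the other end of an edge of length ℓ multiplies its bias by e^{−ℓ}, and replaces its odds by

$$\varphi_q(o)=\frac{o+q}{1+qo},\qquad q=\tanh(\ell/2)=\frac p{1-p}.$$

Differentiation gives

$$0\le\varphi_q'\le1,\qquad (\ln\varphi_q)'(o)\le\frac1{o+q},\qquad o\,(\ln\varphi_q)'(o)\le e^{-\ell}.\tag{2}$$

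**Observation 2.2.** *Condition the root of a tree to have state +, and attach conditionally independent observations to its points. Then any two bounded functions which increase with the states and decrease with the odds are nonnegatively correlated.*

Indeed, the states and the negated odds can be generated as increasing functions of independent uniform variables, so Harris's inequality [7] applies.

## 3 Basics of the Elimination Procedure.

The method keeps the set V of all weighted trees which are consistent with the measurements made so far. It uses V to choose the next measurements, and makes them on fresh sites.

It has a parameter Λ, a power of two with C₀ ln(nk) ≤ Λ ≤ k, where C₀ is a large absolute constant. Put

$$M=\Lambda^5,\qquad \beta_1=\Lambda^{-36},\qquad \beta_2=\Lambda^{-128},\qquad \xi=\beta_2^5,\qquad R=\Lambda/\beta_2,\qquad \zeta=\Lambda^{c_2}/\sqrt k .$$

Let Γ be the set of multiples of ξ in [−1,1]. A *dictionary* is a list of O(n) functions from the leaf states to Γ. A function with values in [−1,1] is *simple* if a Boolean circuit with at most Λ^{c₁} gates computes it from the values in the current dictionary. The absolute constants c₁, c₂ and C are chosen sufficiently large, in this order.

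There are two kinds of measurement.

- *Measuring linear statistics.* For each pair f, g in a list, including f = g, compute a median-of-means estimate of E[fg] (see [9]). Keep in V only the trees T′ for which the estimate is within ζ‖f‖′‖g‖′ of ⟨f,g⟩′.
- *Measuring a dictionary.* For each function h which is simple or a product of two simple functions, compute its empirical mean. Keep only the trees T′ for which this is within ζ(E′h²)^{1/2} + ζ² of E′h.

**Procedure Eliminate(Λ):**

1. Let V be the set of all phylogenetic trees over S. Divide the sites into ⌈log₂ n⌉ + R + 1 equal batches, one for each round.
2. Run the ⌈log₂ n⌉ rounds of Metric_Stage (Section 4).
3. Run the R rounds of Ancestral_Stage (Section 5).
4. Measure the final dictionary.
5. Return the splits common to all trees in V.

The procedure returns no splits if ζ > 1, if V becomes empty, or if a function required in step 3 does not exist. The method of Theorem 1.2 runs it for every allowed Λ. It returns the tree formed by all the splits found, or a star if these are incompatible.

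**Lemma 3.1.** *On every tree T, a run discards T with probability at most (nk)⁻².*

*Proof.* Any four taxa, repetitions allowed, can be paired by edge-disjoint paths. Their fourth moment is the product of the two corresponding correlations. All correlations are nonnegative, so E f⁴ ≤ 3‖f‖⁴ for every linear statistic, and Var(fg) ≤ 3‖f‖²‖g‖².

A round measures at most exp(Λ^{c₁+2}) functions, which are determined by earlier batches. Each batch has at least k/Λ^{131} sites. For c₂ large, the claim follows from the median-of-means bound, Bernstein's inequality and a union bound. □

So with probability at least 1 − 1/n no run discards T, and then every returned split is true. The rest of the proof is deterministic.

**Standing assumptions.** In Sections 4–7 we assume that T is never discarded and that some edge satisfies (1). We consider the run with C₀ ln(nk)/ι(T) ≤ Λ < 2C₀ ln(nk)/ι(T). We write a ≲ b when a ≤ Λ^c b for an absolute constant c independent of C. Since I(e) ≤ 1, condition (1) makes ζ smaller than any power Λ^{−c} that we need.

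Let T′ survive the measurement of a dictionary. Then the means of each measured function in T and T′ differ by at most 4ζ. If h is simple, the constraints for h² give (E′h²)^{1/2} ≤ (Eh²)^{1/2} + 2ζ. The constraints for h then give

$$|\mathbb Eh-\mathbb E'h|\le 2\zeta\sqrt{\mathbb Eh^2}+4\zeta^2.\tag{3}$$

**Note on rounding.** We will need posteriors in models with Λ^{O(1)} edges and with observations taking Λ^{O(1)} values. Round the transition probabilities of such a model to positive multiples of k⁻¹⁰, preserving symmetry. This changes the joint law in total variation, and each posterior in L¹, by O(k⁻⁹). In the rounded model the usual recursion on the tree computes posteriors exactly, with Λ^{O(1)} gates. We always construct simple functions in the rounded model, and suppress the resulting errors, which are smaller than 1/k.

## 4 Learning the Tree Metric.

Put λ = ln Λ. We may assume that λ ≥ 20.

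**Lemma 4.1.** *Let x be an internal vertex and y a neighbor. Then d(x,y) ≤ λ/2. There is a linear statistic f with f[x] = 1 and ‖f‖² ≤ 4Λ, supported on taxa of S(x,y) within distance Λ of x.*

*Proof.* A maximizer in Definition 2.1 satisfies Λ^{−1/2}‖f‖ ≤ f[x] = e^{−d(x,y)}f[y] ≤ e^{−d(x,y)}‖f‖. This gives the first claim. Since Σa_i² ≤ ‖f‖², deleting the taxa farther than Λ lowers f[x] by at most √n e^{−Λ}‖f‖ ≤ f[x]/2. It does not increase the norm. Now rescale. □

**Definition 4.2.** Let i, j be taxa and ρ ≤ 2Λ a positive integer. A linear statistic f is *anchored at (i,j,ρ)* if the following hold in every tree of V:

- the path from i to j has a point z at distance ρ from i;
- z lies on every path from the support of f to j;
- 1/2 ≤ f[z] ≤ 2 and ‖f‖ ≤ Λ.

**Procedure Metric_Stage (one round):**

1. For every triple (i,j,ρ) which has an anchored statistic, choose one.
2. Measure the chosen statistics together with all the σ_i.

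A *probe at x* is a pair (f,g) with f[x] = g[x], where f is supported in one component of T∖{x} and g in another. We also count (σ_i,σ_i) as a probe at the taxon i. In both cases ⟨f,g⟩ = f[x]².

**Observation 4.3.** *If (f₁,f₂) is a probe at x and (g₁,g₂) is a probe at y, then*

$$\min_{a,b}\langle f_a,g_b\rangle=e^{-d(x,y)}\sqrt{\langle f_1,f_2\rangle\langle g_1,g_2\rangle}.$$

By the triangle inequality, each of the four products is at least f_a[x]e^{−d(x,y)}g_b[y]. If x ≠ y, equality holds for a pair in which f_a points away from y and g_b points away from x. If x = y, it holds for a pair in different components, or trivially if x is a taxon.

**Lemma 4.4.** *There is η ≲ ζ such that after Metric_Stage, all T′ ∈ V and all taxa a, b satisfy*

$$|d'(a,b)-d(a,b)|\le\eta\,(1+d(a,b)).\tag{4}$$

*Proof.* Root T at an internal vertex. We show that after round t, (4) holds within the descendants of every vertex with at most 2^t descendant taxa. This is trivial for t = 0. The value of η is fixed at the end. Until then we use only that ηΛ is a sufficiently small constant.

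*Finding probes.* Let x have at most 2^{t−1} descendant taxa. We claim that round t measures a pair which is a probe in every tree of V, whose location in T is within λ of x, and which has ⟨f,g⟩ ≳ 1.

Descend from x until reaching a taxon or a vertex x₁ at distance at least 10. The distance travelled is at most λ. If we reach a taxon, it is the required probe.

Otherwise apply Lemma 4.1 to a downward direction at x₁, and to a downward direction at x which does not lead to x₁. Call the resulting statistics f₀ and g₀, and pick taxa i and j in their supports. Choose ρ so that the point z of (i,j,ρ) lies above x₁ at a distance in [1,2]. Choose ρ̄ so that the point z̄ of (j,i,ρ̄) lies below x at a distance in [1,2]. Rescale so that f₀[z] = g₀[z̄] = 1.

By induction, the distances among the taxa in the two supports agree within 1/100 in T and in any T′ ∈ V. These distances determine the norms, the projections of the taxa on the path from i to j, and their distances to z and z̄. So f₀ and g₀ are anchored, and the procedure chooses some anchored f and g for these two triples.

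In every tree of V the points i, z, z̄, j occur in this order, and d(z,z̄) ≥ 5. Along the segment from z to z̄, the quantity ln(f[·]/g[·]) decreases at rate 2. It is positive at z and negative at z̄. Hence (f,g) is a probe at an interior point of the segment. In T we have ⟨f,g⟩ ≥ e^{−λ}/4, which proves the claim.

*Measuring distances.* Consider a rooted subtree with at most 2^t taxa. Each of its vertices has at most 2^{t−1} descendant taxa, or has a child which does. So each of its points is within 2λ of one of the above probes.

After round t, the products of measured statistics agree within 2ζΛ² in T and T′. By Observation 4.3, if two probes are at distance at most 44λ in T, then their distance in T′ differs by at most some η₀ ≲ ζ. This bound does not depend on η or on t.

Let a, b be taxa of the subtree. If d(a,b) ≤ 20λ we are done. Otherwise mark points along their path with spacing between 10λ and 20λ, and replace each inner mark by a probe within 2λ of it. This gives probes a = x₀, x₁, …, x_m = b with

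$$d(x_s,x_{s+1})\ge6\lambda,\qquad (x_{s-1}|x_{s+1})_{x_s}\le2\lambda .$$

Both in T and in T′, the segments on which this chain backtracks are disjoint. So in both trees

$$d(a,b)=\sum_{s=0}^{m-1} d(x_s,x_{s+1})-2\sum_{s=1}^{m-1}(x_{s-1}|x_{s+1})_{x_s}.$$

The two values differ by at most 4mη₀. Thus η = 4η₀ suffices. □

**Lemma 4.5.** *There is δ, with ζ ≤ δ ≲ ζ, such that the following holds after Metric_Stage. For every internal vertex u of T and every T′ ∈ V, there is a point u′ of T′ with*

$$\big|\min\{1,(a|b)_u\}-\min\{1,(a|b)'_{u'}\}\big|\le\delta$$

*for all taxa a, b, including a = b.*

*Proof.* Take taxa i, j within Λ of u, in different directions. Let u′ lie on their path in T′, at distance min{d(i,u), d′(i,j)} from i. The identity

$$d(a,u)=\max\{d(a,i)-d(i,u),\ d(a,j)-d(j,u)\}$$

holds in both trees. Hence (4) gives

$$|(a|b)_u-(a|b)'_{u'}|=O\big(\eta(\Lambda+d(a,u)+d(b,u))\big).\tag{5}$$

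This proves the lemma for taxa within 2Λ of u, with δ = O(ηΛ).

Root T at u. For each vertex x choose a descendant taxon a_x within Λ of x. Given a taxon a farther than 2Λ from u, let ā = a_x for the first vertex x on its path with d(u,x) ≥ 2.

For consecutive vertices x, y from there down to a, we have (a_x|a_y)_u ≥ d(u,x) ≥ 2. By (5), (a_x|a_y)′_{u′} ≥ 1. It follows that (a|ā) ≥ 1 in both trees. Replacing a by ā therefore changes none of the truncated products, and ā is within 2Λ of u. □

**Corollary 4.6.** *An internal edge of T of length ℓ > 2δ appears in every T′ ∈ V, with length at least min{ℓ,1} − 2δ.*

*Proof.* Apply Lemma 4.5 at one endpoint. In T′, the paths from u′ to the taxa on the far side coincide up to distance min{ℓ,1} − δ. The paths to all other taxa leave them by distance δ. □

## 5 Learning Ancestral Posteriors.

We compute ancestral estimates recursively, with a small error at each vertex. The number of vertices grows exponentially with the depth, so we cannot add up these errors. Instead we charge each error as an extra length of edge, and show that such charges add only along paths.

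### 5.1 Comparing Observations

For 0 ≤ s < 1 let G_s(μ) = μ²/(1 − s²μ²). Write Y ≽ Y′ if E G_s(μ_Y) ≥ E G_s(μ_{Y′}) for all s. By convexity, an observation dominates any function of itself. Let θY denote Y viewed through an edge of correlation θ. Let Y⊗Z denote a conditionally independent pair of observations of one state.

**Lemma 5.1.**

1. *If Y ≽ Y′ then θY ≽ θY′.*
2. *If Y ≽ Y′ then Y⊗Z ≽ Y′⊗Z.*
3. *(θY)⊗(θZ) ≽ θ(Y⊗Z).*

*Proof.* Part 1 follows from G_s(θμ) = θ²G_{sθ}(μ).

For part 2, symmetry gives E G_s(μ) = E[μ²/(1+sμ)]. Hence

$$\mathbb E\,G_s(\mu_{Y\otimes Z})=\mathbb E\,\frac{(\mu+\nu)^2}{1+s\nu+(s+\nu)\mu},$$

where μ and ν are independent copies of μ_Y and μ_Z. For fixed ν the integrand is an affine function of μ plus

$$\frac{(1-\nu^2)^2}{(1+s\nu)^3}\cdot\frac{\mu^2}{1+s'\mu},\qquad s'=\frac{s+\nu}{1+s\nu}.$$

Since Eμ = 0, its expectation increases with E G_{|s′|}(μ). When |ν| = 1 only the affine part is present.

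For part 3, condition on |μ_Y| = a and |μ_Z| = b. Put A = θ(a+b), B = θ|a−b| and

$$H(z)=\tfrac{1+z}2\,G_s\!\big(\tfrac A{1+z}\big)+\tfrac{1-z}2\,G_s\!\big(\tfrac B{1-z}\big).$$

The two expectations to compare are H(θ²ab) and H(ab). Between these values of z we have A/(1+z) ≥ B/(1−z). By convexity, G_s(y) − yG_s′(y) decreases for y ≥ 0. Thus H′ ≤ 0 there. □

Induction up a tree gives the form we use.

**Corollary 5.2.** *Suppose that Y_j ≽ θY′_j at every leaf j of a rooted tree. Then, as observations of the root, (Y_j)_j ≽ θ(Y′_j)_j.*

### 5.2 The Recursion

Call an edge of T *β-firm* if it is pendant, or if its split has length at least β in every tree of V at the end of Metric_Stage. The procedure knows the firm splits. For β ∈ {β₁, β₂}, Corollary 4.6 shows that every other edge is shorter than 2β.

A *β-clade* is a single taxon or one side of an internal β-firm edge. It *hangs from* the outer endpoint of its edge. Deleting the firm edges divides the internal vertices into *clusters*. The *exits* of a cluster are the clades which hang from it. The *children* of a clade X with more than one taxon are the exits, contained in X, of the cluster at its top. They too are determined by the firm splits.

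**Observation 5.3.** *Root a cluster, and let y be one of its vertices. Some exit hangs within log₂ n edges below y. If more than M exits lie below y, then M of them are joined to y by a subtree with fewer than 2M² edges.*

For the first claim, always descend into a smallest branch. For the second, explore at most M vertices below y to obtain M disjoint branches, and apply the first claim in each.

In the rest of this section, clades are β₂-clades.

**Lemma 5.4.** *Every clade X has an odd Γ-valued function F⁰_X of its taxa such that E[F⁰_X σ_x] ≥ Λ⁻² in every tree of V. Here x is the vertex from which X hangs in that tree. For a single taxon we may take its state.*

*Proof.* Take f from Lemma 4.1, and take taxa i, j within Λ of x in two other directions. For a in the support of f we have d(a,x) = (i|j)_a in T. In T′, the distance from a to the outer endpoint is at most (i|j)′_a.

By (4), f has covariance at least 0.9 with that endpoint in T′, and ‖f‖′² ≤ 5Λ. Clipping f at ±20Λ lowers the covariance by at most 1/4. Now divide by 20Λ and round towards zero. For a single taxon, the same bound on distances gives correlation at least 0.9Λ^{−1/2}. □

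**Procedure Ancestral_Stage:**

1. Choose the functions F⁰_X. For a single taxon, F^t_X is its state for all t.
2. For t = 1, …, R:
   - Measure the dictionary consisting of all F⁰_X and F^{t−1}_X.
   - For each clade X with more than one taxon, consider the nonzero, odd, Γ-valued simple functions F of the dictionary entries of its children. Let F^t_X be one which maximizes inf_{T′∈V} E′[F·F⁰_{S∖X}]/‖F‖′.
3. The final dictionary consists of all F⁰_X and F^R_X. We call the pair (F⁰_X, F^R_X) the *summary* of X.

**Lemma 5.5.** *Let the clade X hang from x. Let μ and μ̂ be the biases for σ_x of the states of all taxa in X, and of the summary of X. Then E(μ − μ̂)² ≤ Λ¹¹β₂.*

*Proof.* Put O^t_X = (F⁰_X, F^t_X). Let K^t_X consist of the states of those taxa of X which are reached from x through at most t+1 firm edges. We prove by induction that, as observations of σ_x,

$$O_X^t\succcurlyeq e^{-\gamma_t}K_X^t,\qquad \gamma_t=20M^2\beta_2+t\gamma,\qquad \gamma=40\Lambda^6\beta_2^2.\tag{6}$$

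This is clear for a single taxon, and for t = 0. Otherwise let y be the top vertex of X. For an odd function F of X we have

$$\mathbb E[F\,F^0_{S\setminus X}]=\mathbb E[F\sigma_y]\;\mathbb E[F^0_{S\setminus X}\sigma_y],$$

and the last factor is at least Λ⁻². Call E[Fσ_y]/‖F‖ the *score* of F. For a candidate with ‖F‖ ≳ 1, the objective varies over V by ≲ ζ. Since T ∈ V, the score of F^t_X is at least that of any such candidate, minus ξ. Put m̂ = E[σ_y | F^t_X]. By Cauchy–Schwarz, ‖m̂‖ is at least the score of F^t_X.

*Case 1: X has more than M children.* Choose M of them by Observation 5.3, and take the sign of the sum of their functions F⁰. The connecting subtree has a substitution with probability at most 2M²β₂. If it has none, Hoeffding's inequality shows that the sign differs from σ_y with probability at most e^{−Λ/2}.

Hence ‖m̂‖ ≥ 1 − 5M²β₂, and E|m̂| ≥ ‖m̂‖² ≥ e^{−20M²β₂}. By Jensen's inequality, F^t_X dominates e^{−20M²β₂} times a perfect observation of σ_y. This implies (6).

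*Case 2: X has at most M children.* Let Y be the tuple of their observations O^{t−1}. By Corollary 5.2, Y ≽ e^{−γ_{t−1}}K^t_X.

Put m = E[σ_y|Y]. A single child gives ‖m‖ ≥ Λ⁻²/2. Rounding m gives a candidate within 2ξ of m in L², whose score is at least ‖m‖ − 4ξ. So ‖m̂‖ ≥ ‖m‖ − 5ξ. Since F^t_X is a function of Y, we have m̂ = E[m | F^t_X], and therefore E(m − m̂)² ≤ 10ξ.

Let θ = e^{−d(x,y)}, so that Λ^{−1/2} ≤ θ ≤ e^{−β₂}. On [−θ,θ] we have G_s″ ≤ 8/β₂³. Also E G_s(θm) ≥ θ²‖m‖² ≥ Λ⁻⁶. Taylor's formula around θm̂ now gives

$$\mathbb E\,G_s(\theta\hat m)\ \ge\ \mathbb E\,G_s(\theta m)-40\xi/\beta_2^3\ \ge\ (1-\gamma)\,\mathbb E\,G_s(\theta m)\ \ge\ \mathbb E\,G_s(e^{-\gamma}\theta m).$$

Thus O^t_X ≽ e^{−γ}Y as observations of σ_x, and (6) follows.

It remains to compare K^R_X with all of X. The omitted taxa lie behind at most n internal firm edges, each at distance at least Rβ₂ = Λ from x. The log-odds passed through such an edge are at most ln(4/β₂) in absolute value. By (2), omitting these taxa changes the log-odds at x by at most ne^{−Λ} ln(4/β₂) ≤ 1/k.

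Taking s = 0 in (6), we obtain

$$\mathbb E(\mu-\hat\mu)^2=\mathbb E\mu^2-\mathbb E\hat\mu^2\le2\gamma_R+2/k\le\Lambda^{11}\beta_2.\qquad\square$$

## 6 Few Clades Carry the Information of an Edge.

Fix an edge e = (u,v) which satisfies (1) and is not β₁-firm. Then q_e ≥ p_e ≥ I(e) ≥ 1/k. From now on, *exits* are the exits of the β₁-cluster containing e. They are also β₂-clades, so they have summaries.

Given some observations, let π be the posterior probability of the event 𝓔 = {σ_u = +, σ_v = −}, and put J = Eπ². We write J(W) when the observations are all taxa in a set W of exits, and Ĵ(W) when they are the summaries of these exits. By symmetry, I(e) ≤ 4J(all exits).

On the side of v we exchange the roles of + and −, so that all odds measure evidence against 𝓔. If o_u and o_v are the odds from the two sides, then

$$\pi=\frac{q_e}{\Delta},\qquad \Delta=o_u+o_v+q_e+q_eo_uo_v,\qquad J=\Pr(\mathcal E)\,\mathbb E[\pi\mid\mathcal E].\tag{7}$$

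We note that ∂ ln Δ/∂o_u ≤ 1/(o_u + q_e), as in (2). The same holds for o_v.

**Lemma 6.1.** *There is a set W of at most 3Λ⁷ exits with J(W) ≥ I(e)/16.*

*Proof.* We describe the selection on the side of u. The other side is treated in the same way. Root this part of the cluster at u. Make it binary with edges of length zero, so that its leaves are the exits, each regarded as an observation of the vertex it hangs from. Let q_c be the parameter of the edge above a vertex c, with q_u = q_e. All these parameters are at most β₁.

For the current set W, let o_c be the odds at c from the selected exits below it, and put ō_c = φ_{q_c}(o_c). Let Z_c = E√o_c given state + at c. Let Z̄_c = E√ō_c given state + at the upper end of its edge. These are Bhattacharyya coefficients Σ_y (K(y|+)K(y|−))^{1/2}, so they are at most 1 and decrease as W grows. If c has children c₁ and c₂, then

$$Z_c=\bar Z_{c_1}\bar Z_{c_2},\qquad \bar Z_c\le Z_c+2\sqrt{q_c}.\tag{8}$$

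The inequality follows from ((1−p)A + pB)((1−p)B + pA) = AB + p(1−p)(A−B)².

Put α = 1/(4Λ) and τ = Λ⁻⁵. A selected exit has Z = E(1−μ²)^{1/2} ≤ 1 − ι(T)/2 ≤ e^{−2α}.

*The selection.* We maintain a frontier, initially {u}. A vertex is *light* if at most M exits lie below it, and *heavy* otherwise. When a light vertex enters the frontier, we add all its exits to W. When a heavy vertex enters, we add M exits given by Observation 5.3. By (8), every frontier vertex has Z̄ ≤ e^{−α}, and a heavy one has

$$Z\le e^{-2\alpha M}+4M^2\sqrt{\beta_1}\le5\Lambda^{-8}.$$

Let y be a heavy frontier vertex, and let c be y or an ancestor of y. Put

$$Z(y,c)=Z_y\prod_b\bar Z_b,$$

where b ranges over the siblings met when climbing from y to c. Call y *shielded by c* if Z(y,c) ≤ τ√q_c. As long as some heavy frontier vertex has no shield, *expand* it, that is, replace it by its two children.

*The selection stops early.* Let N(c) count the expansions at or below c. We show by induction on time that N(u) ≤ Λ²/2, and that

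$$\bar Z_c\le e^{-\alpha(N(c)+1)}\tag{9}$$

for every vertex c which has entered the frontier.

Consider the moment just before y is expanded, and let c be y or an ancestor of y. We have N(c) = Σ_b (N(b)+1). So (9) gives Z(y,c) ≤ 5Λ⁻⁸e^{−αN(c)}.

Since u does not shield y, we get e^{−αN(u)} > τ/√k. This implies N(u) + 1 ≤ Λ²/2.

No vertex c′ on the path shields y, so √q_{c′} < Z(y,c′)/τ for each of them. Applying (8) along the path gives

$$\bar Z_c\le(1+2\Lambda^2/\tau)\,Z(y,c)\le15\Lambda^{-1}e^{-\alpha N(c)}\le e^{-\alpha(N(c)+2)}.$$

Thus (9) survives the expansion. At the end, the two sides together have at most 3Λ⁷ selected exits and at most 2Λ² frontier vertices.

*The omitted exits matter little.* Fix a shield c for each heavy frontier vertex y. Let 𝓖 be the event that

$$o_y\prod_b\bar o_b\le\tau q_c$$

for all these vertices, on both sides. Condition on 𝓔. The path from the root to y has a substitution with probability at most Λ²β₁. If it has none, the factors above are independent, and the square root of their product has mean Z(y,c) ≤ τ√q_c. By Markov's inequality,

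$$\Pr(\mathcal G\mid\mathcal E)\ge1-2\Lambda^2(\sqrt\tau+\Lambda^2\beta_1)\ge1/2.$$

On 𝓖, replace the odds o_y by zero, one heavy frontier vertex at a time. All odds can only decrease in this process. By (2), one replacement lowers o_c by at most τq_c. It therefore lowers ō_c, or Δ if c is the root, by a factor at most e^τ. Again by (2), this factor is not amplified on the way up.

The final value of Δ is at most its value Δ_all for the set of all exits, because only exits below heavy frontier vertices were omitted. Hence on 𝓖 we have Δ_W ≤ e^{2Λ²τ}Δ_all ≤ 2Δ_all.

Both 1_𝓖 and 1/Δ_all decrease with the odds of the exits. Observation 2.2 gives

$$\mathbb E[1/\Delta_W\mid\mathcal E]\ \ge\ \tfrac12\,\mathbb E[1_{\mathcal G}/\Delta_{\rm all}\mid\mathcal E]\ \ge\ \tfrac14\,\mathbb E[1/\Delta_{\rm all}\mid\mathcal E].$$

The lemma now follows from (7). □

**Lemma 6.2.** *The same set satisfies Ĵ(W) ≥ I(e)/32.*

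*Proof.* Replace the exits by their summaries one at a time. A single taxon loses nothing. For any other exit, let μ be its bias. Its edge is firm, so |μ| ≤ 1 − β₁/2.

Summing over the values z of the other observations, we can write J = EΦ(μ), where

$$\Phi(\mu)=\sum_z\frac{(a_z+a_z'\mu)^2}{b_z+b_z'\mu},\qquad |a_z'|\le a_z=\Pr(z,\mathcal E),\qquad |b_z'|\le b_z=\Pr(z).$$

On the range of μ,

$$0\le\Phi''(\mu)=\sum_z\frac{2(a_z'b_z-a_zb_z')^2}{(b_z+b_z'\mu)^3}\le64\,\beta_1^{-3}\,\Phi(0).$$

By Jensen's inequality, Φ(0) ≤ J. The summary has bias μ̂ = E[μ | summary]. By Taylor's formula and Lemma 5.5, the replacement lowers J by at most a fraction 32β₁⁻³Λ¹¹β₂ = 32Λ⁻⁹. There are at most 3Λ⁷ replacements. □

## 7 A Reliable Test for Very Short Edges.

The trees in V agree on distances only up to about k^{−1/2}, whereas e may be as short as about 1/k. We therefore need a statistic on which the disagreements act only at second order. It is built from a state pattern on four lineages which takes one substitution in T, but two in a tree without e.

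**Lemma 7.1.** *If e satisfies (1), then every tree in the final set V contains e.*

*Proof.* Suppose that T′ ∈ V lacks e. Then e is not firm, and its length is at most 2δ by Corollary 4.6. In T′ the subtrees spanned by the two sides of e intersect. So there are taxa a₁, a₂ on the side of u and a₃, a₄ on the side of v such that the paths a₁a₂ and a₃a₄ meet in T′.

*Step 1: a decomposition common to both trees.* Take W from Lemma 6.2, and add the exits containing the a_j. For each j also add an exit X_j which hangs within distance 1 of u, and which either contains a_j or shares the first β₁ units of the path from u to a_j. Such an exit exists by Observation 5.3. These additions do not decrease Ĵ(W).

Consider the products (a|b)_u for taxa a, b in the exits of W, including a = b. At most 2|W| distinct values among them are below β₁. Choose r ∈ [5δ, Λ⁸δ] at distance more than 2δ from all of them. We have r + 2δ < β₁.

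Put a and b in the same *bundle* if a = b or (a|b)_u > r. Each bundle is a union of exits, and X_j lies in the bundle of a_j. By Lemma 4.5, the same rule at u′ in T′ gives the same bundles.

In either tree, the *root* of a bundle is the point at distance r from u, or from u′, on the way to it. If the bundle is a single taxon closer than r, its root is that taxon. In both trees the bundles are conditionally independent given their root states, and each depends only on its own root state.

The taxa a₁, …, a₄ lie in four different bundles, since otherwise their two paths could not meet in T′. Let s = (s₁,…,s₄) be the four root states, and put t = (+,+,−,−). In T′, roots 1 and 2 can be matched to roots 3 and 4 by two edge-disjoint paths, each of length at most 2r. Hence

$$\Pr{}'(s\text{ is not constant})\le4r,\qquad \Pr{}'(s=t)\le r^2.\tag{10}$$

*Step 2: compressing four bundles.* Let o_j be the odds for s_j, computed in T from the summaries in bundle j. Let Y_j record the sign of log₂ o_j and the integer ⌈|log₂ o_j|⌉. If the root is a taxon, let Y_j be its state.

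A root which is not a taxon has an unbranched segment of length 2δ below it in the subtree spanned by W. So each Y_j takes O(log k) values. Write K_j and K′_j for its conditional laws given s_j in T and in T′.

Let π be the posterior of 𝓔 in T, given Y₁, …, Y₄ and the summaries z in all other bundles. Put J = Eπ². By (2) and (7), each compression changes the posterior by a factor at most 2. Therefore

$$J\ge\hat J(W)/256\ge2^{-13}I(e).\tag{11}$$

We claim that

$$\|K_j(\cdot\mid\pm)-K_j'(\cdot\mid\pm)\|_1\lesssim\zeta.\tag{12}$$

Put F_j = F⁰_{X_j} and c_j = E[F_js_j]. By Lemma 5.4, c_j ≥ Λ⁻²/3 and c′_j > 0. In both trees, for i ≠ j and every value y,

$$\mathbb E[F_iF_j]=c_ic_j\,(1-O(r)),\qquad \mathbb E[1_{Y_j=y}F_i]=\mathbb E[1_{Y_j=y}\,s_j]\,c_i\,(1-O(r)).$$

The left sides and Pr(Y_j = y) were measured in the last round. The first identity, applied to three pairs, gives |c_j − c′_j| ≲ ζ. The second then shows that E[1_{Y_j=y}s_j] agrees in the two trees up to ≲ ζ. Since K_j(y|±) = Pr(Y_j = y) ± E[1_{Y_j=y}s_j], (12) follows.

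*Step 3: the statistic.* The value Y_j determines the sign ŝ_j of the bias of bundle j. Put κ_j = E[ŝ_js_j], so that κ_j ≥ c_j. Define

$$\chi_j=\tfrac12\,(1-t_j\hat s_j/\kappa_j).$$

Then |χ_j| ≲ 1. Its mean is 0 under K_j(·|t_j), and 1 under K_j(·|−t_j).

Let A_j be the operator which averages a function over its argument Y_j with the law K_j(·|−t_j). Define

$$h=\prod_{j=1}^4(\mathrm{Id}-\chi_jA_j)\,\pi .$$

The four operators act on different arguments, so they commute. Averaging h over Y_j with K_j(·|−t_j) gives zero. Averaging it with K_j(·|t_j) has the same effect as if the j-th operator were absent. Also |h| ≲ 1, and h divided by a power of Λ is simple.

*Its mean in T.* The two averaging properties give Eh = E[π·1_{s=t}]. By Observation 2.2, applied given 𝓔,

$$\mathbb Eh\ \ge\ \Pr(s=t\mid\mathcal E)\;\mathbb E[\pi\,1_{\mathcal E}]\ \ge\ (1-4r)J\ \ge\ J/2.\tag{13}$$

*Its second moment in T.* Expanding the product writes h as 16 terms. Each is a factor of size ≲ 1 times A_Uπ, where A_U = ∏_{j∈U}A_j and U ⊆ {1,2,3,4}.

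By (7), π increases with the likelihood ratio of Y_j in favor of t_j. This ratio is stochastically smallest when s_j = −t_j. So for every value of s,

$$0\le A_U\pi\le\mathbb E\big[\pi\mid s,\ z,\ (Y_j)_{j\notin U}\big].$$

Jensen's inequality gives E(A_Uπ)² ≤ J. Hence

$$\mathbb Eh^2\lesssim J.\tag{14}$$

*Its mean in T′.* Condition on s and z, and average h with the product of the laws K′_j(·|s_j). Whenever s_j = −t_j, we may replace K′_j by K′_j − K_j, since the K_j term vanishes.

So if s differs from t in m coordinates, (12) bounds the absolute value of the conditional mean by ≲ ζ^m. By (10), m = 0 has probability ≲ ζ². A constant s has m = 2, so m = 1 has probability ≲ ζ. Therefore

$$|\mathbb E'h|\lesssim\zeta^2.\tag{15}$$

*Conclusion.* Substituting (13)–(15) in (3) gives J ≲ ζ√J + ζ². Hence J ≲ ζ² ≲ 1/k. By (11), kI(e) ≤ Λ^c for an absolute constant c. For C sufficiently large this contradicts (1). □

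Lemmas 3.1 and 7.1 prove Theorem 1.2.

## 8 Sequence Length Requirements.

**Proof of Theorem 1.3.**

*Part 1.* Let P and P₀ be the laws of one site under T and T/e, and let ω = Pr(σ_u ≠ σ_v | leaves). The law P₀ is P conditioned on σ_u = σ_v, so P₀/P = (1 − ω)/(1 − p_e). Thus

$$\mathrm{KL}(P_0\|P)\le\chi^2(P_0\|P)=\frac{\mathrm{Var}\,\omega}{(1-p_e)^2}\le4I(e).$$

By Pinsker's inequality, the laws of k sites are within total variation distance √(2kI(e)). A test needs distance at least 1/2. A reliable method provides such a test, since T/e lacks the split of e.

*Part 2.* Send a unit flow from x through y, dividing it equally at each later vertex. Let ψ_i be the flow reaching taxon i, and let ψ(b) be the flow on an edge b. The statistic f = Σψ_i e^{d(x,i)}σ_i has f[x] = 1. Writing b⁺ for the far end of b,

$$\|f\|^2=\sum_{i,j}\psi_i\psi_je^{2(i|j)_x}\le1+\sum_b\psi(b)^2e^{2d(x,b^+)}.$$

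If b is the m-th edge from x, then ψ(b) ≤ 2^{1−m} and e^{2d(x,b⁺)} ≤ e^{4mg\*} = 2^m. So ‖f‖² ≤ 1 + 2Σ_bψ(b).

The path to taxon i has at most 1 + log₂(1/ψ_i) edges. Therefore

$$\sum_b\psi(b)\le1+\sum_i\psi_i\log_2(1/\psi_i)\le1+\log_2n.$$

*Part 3.* Give e = (u,v) weight g/2. Attach two taxa to v by edges of weight g, and one taxon to u by an edge of weight g/2. Also attach to u a complete binary tree X of height H, with weight g on all its edges and on the connecting edge. Thus n = 2^H + 3.

Contracting e changes the correlation between the single taxon at u and a taxon at v by a constant. So O(1) sites distinguish T from T/e.

Let T′ be obtained by moving X from u to v. This tree lacks the split of e. Let μ be the bias of X for its point of attachment. Relative to the product of the law of X and the law of the other three taxa, the two site laws have densities 1 + μν and 1 + μν′, with |ν|, |ν′| ≤ 1. Their total variation distance is at most E|μ|.

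The second moment of the bias is subadditive under ⊗. Indeed, given the magnitudes a and b of two biases, the combined second moment is

$$\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2 .$$

Hence Eμ² ≤ (2e^{−4g})^H, and a reliable method needs

$$k\ge\tfrac12\,(2e^{-4g})^{-H/2}=\Omega\big(n^{(g/g^*-1)/2}\big).\qquad\square$$

**Rapid radiations.** Suppose that both endpoints of e have at least (2/ι(T)) ln(8/p_e) other branches. Each branch has Bhattacharyya coefficient at most 1 − ι(T)/2. So each of σ_u and σ_v can be estimated with error at most p_e/8. The Bayes error for the event σ_u ≠ σ_v is then at most p_e/4, and

$$I(e)=p_e-\mathbb E[\omega(1-\omega)]\ge 3p_e/4 .$$

If all weights are at most g\*, such an edge of weight w is therefore reconstructed from w⁻¹·polylog(n/w) sites, however deep it lies. The corresponding guarantee in [6, 3] is n^{O(g)}w⁻².

**Running time.** A polynomial-time version of Theorem 1.2 is unlikely. Consider two stars joined by an edge e, with substitution probability 1/3 on every pendant edge. Here ι(T) is bounded below by a constant when e is short.

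Take a uniformly random N × N binary matrix. Select each row and each column independently with probability N^{−0.6}, and set the selected submatrix to 1. Then change each 1 in the matrix to 0 with probability 1/3, and complement each row with probability 1/2.

Given the selected columns, the rows are exactly N sites from such a tree, with p_e = N^{−0.6} and the selected columns on one side of e. By the previous paragraph, (1) holds for large N. A polynomial-time method with the guarantee of Theorem 1.2 would therefore find planted bipartite cliques of size N^{0.4}, which is conjectured to be impossible.
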